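# A Dimension Threshold for Quantum Version Space Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Version space training draws $K$ Gaussian hyperplanes in $M$ dimensions and looks for one that classifies $N$ data points correctly. The best known quantum algorithm makes $O(\sqrt{NK})$ classification queries, which is optimal when the table of classifications is an arbitrary Boolean matrix. We ask whether it is optimal for the tables that the sampled hyperplanes can actually produce. For $N\ge K$, we show that it is optimal if and only if $M=\Omega(\log^2K)$. Below this threshold we give a faster algorithm, with lower bounds that match up to constants in the exponent. In every fixed dimension $M\ge2$ we find the exact order, $\Theta\big(\log K+\sqrt{N\log K/\log\log K}\big)$. The improvement comes from convexity: if many hyperplanes survive and no data point rejects many of them, then some sampled hyperplane must be a solution, and it can be named without being tested.

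## I. Introduction

Many quantum learning algorithms get their advantage by recasting training as a search and applying Grover's algorithm [1]. The lower bound for unstructured search is then a natural benchmark. It limits the learning problem, however, only if the data can produce the hard search instances.

The perceptron is a simple model in which to examine this point. Wiebe, Kapoor and Svore [2] proposed to sample $K$ hyperplanes from a spherical Gaussian and search for one that is consistent with all $N$ data points. Their algorithm makes $O(N\sqrt K)$ queries. Liao, Sanders and Byrnes [3] reduced this to $O(\sqrt{NK})$ using quantum counting and bounded-error search [4]. They also derived a matching lower bound from the two-level AND-OR tree. Their reduction allows every Boolean table of classifications, so the dimension $M$ of the data plays no part in it.

Later work has changed the sample size or the method of training. Roget, Di Molfetta and Kadri [5] studied tradeoffs between computation and generalization. Sun *et al.* [6] showed that the number of samples needed for margin $\gamma$ depends on the dimension, correcting the estimate $K\sim1/\gamma$ used in Refs. [2, 3]. They retain the cost $\sqrt{NK}$ for searching the sample, and propose instead cutting-plane methods that read the data vectors and choose new hyperplanes. An oracle that accepts arbitrary real vectors also permits very fast learning of a halfspace [7]. Neither kind of access is available when the oracle accepts only the sampled hyperplanes.

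In this paper, we determine the cost of searching the Gaussian sample itself. We keep the problem and the oracle of Ref. [3]. With high probability over the sample, the worst-case quantum query complexity is as follows, up to constant factors.

| Dimension | Queries | Range |
|---|---|---|
| fixed $M\ge2$ | $\log K+\sqrt{N\log K/\log\log K}$ | $N\ge2$ |
| $\ln\ln K\le M\le\ln K$ | $\sqrt N\,e^{\Theta(M)}$ | $N\ge K$ |
| $M\ge\ln K$ | $\sqrt{NK}\,e^{-\Theta(\log^2K/M)}$ | $N\ge K$ |

The upper bounds hold for every $N$. Although $M\approx K$ dimensions are needed to realize every Boolean table, the full hardness of the AND-OR tree appears at $M\approx\log^2K$, and no earlier.

Two geometric results are close to our fixed-dimensional bound. Har-Peled, Jones and Rahul [8] label a known point set using a separation oracle for a hidden convex body. For $K$ random planar points they use $O(K^{1/3}\log K)$ calls. Balogh, González-Aguilar and Salazar [9] showed that the largest empty convex polygon in such a set has $\Theta(\log K/\log\log K)$ vertices. The same phenomenon underlies the first line of the table.

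Section II states the problem and the tools, and Sec. III explains the idea. Section IV gives the algorithms. Section V proves the lower bounds and the main theorem, and Sec. VI concludes.

## II. Background

### A. Version space training

Put $d=M+1$ and $L=\ln K$, and let $\mu$ be the standard Gaussian measure on $\mathbb R^d$. A hyperplane is a point $p=(w,b)\in\mathbb R^d$. A data element $(x_i,y_i)\in\mathbb R^M\times\{\pm1\}$ gives a vector $a_i=y_i(x_i,1)$, which we call a *row*. A vector $a$ *accepts* $p$ if $a\cdot p>0$ and *rejects* it otherwise. The version space is the set of points accepted by every row.

The sample $P=\{p_1,\dots,p_K\}$ consists of independent draws from $\mu$. The algorithm knows $P$, since it drew these points. It sees the data only through

$$
f(i,j)=\begin{cases}1,&a_i\cdot p_j>0,\\0,&\text{otherwise,}\end{cases}
$$

or through the quantum oracle $|i,j,c\rangle\mapsto|i,j,c\oplus f(i,j)\rangle$.

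**Problem 1** [3]. With success probability at least $2/3$, find a point of $P$ in the version space, or report that there is none.

Let $Q$ and $R$ be the quantum and randomized query complexities of this problem for the given $P$, in the worst case over data sets of size $N$. Computation between queries is free. "With high probability" (w.h.p.) refers to the draw of $P$ as $K\to\infty$.

Any vector $a$ with $a\cdot p_j\ne0$ for all $j$ can serve as a row. Indeed, we can perturb its last coordinate if it is zero, and then rescale. The vectors in our lower bounds satisfy this condition almost surely.

### B. Quantum search and lower bounds

We use the following results.

**(Q1)** Finding a marked item among $n$ or reporting that none exists, and finding the minimum of $n$ values, each take $O(\sqrt n\log(1/\beta))$ evaluations with error $\beta$ [1, 10].

**(Q2)** Problem 1 restricted to $s$ specified hyperplanes takes $O(\sqrt{Ns})$ queries with any fixed error [3, 4].

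**(Q3)** Let a relation join inputs with answer 0 to inputs with answer 1. Suppose that each input on the first side has at least $m$ neighbors, and each on the second has at least $m'$. Suppose also that each input differs at any given position from at most one of its neighbors. Then $\Omega(\sqrt{mm'})$ queries are needed [11].

**(Q4)** Identifying one of $n$ ordered positions by comparisons needs $\Omega(\log n)$ quantum queries [12].

### C. Sampling and convexity

**(G1)** Let $\hat\mu_n$ be the empirical measure of the first $n\le K$ samples, and put $\hat\mu=\hat\mu_K$. For a class of VC dimension at most $v$, with probability at least $1-K^{-2}$, every set $E$ in the class satisfies [13]

$$
\hat\mu_n(E)\le2\mu(E)+\eta,\qquad \mu(E)\le2\hat\mu_n(E)+\eta,\qquad \eta=O(vL/n).
$$

Intersections of at most $r$ halfspaces and at most one ball in $\mathbb R^d$ have VC dimension $O(rd\log 2r)$ [14].

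**(G2)** For bounded VC dimension and fixed $\beta>0$, a sample of constant size from any distribution meets, with probability at least $1-\beta$, every set of the class of measure at least $\beta$ [15].

**(G3)** Under a log-concave probability distribution, a closed halfspace containing the mean has probability at least $1/e$ [16].

**(G4)** A finite family of bounded convex sets in $\mathbb R^M$ has a subfamily of at most $2M$ members whose intersection has at most $\kappa_M$ times the volume of the whole intersection [17].

## III. Searching a Gaussian sample: the basic idea

This section is informal. First take $M=1$ and consider the hyperplanes with $w>0$. These are thresholds on a line. A data point that rejects one threshold also rejects all those on one side of it, so binary search replaces Grover search over the hyperplanes.

In higher dimensions, we repeatedly look for a row that rejects many surviving hyperplanes. Suppose that no such row remains, and that the survivors fill a convex cone $A$ of measure $\delta$. The Gaussian centroid $g$ of $A$ has length at most $\sqrt{2\ln(1/\delta)}$. A typical point $t\in A$ has length about $\sqrt M$.

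A row that rejects $g$ rejects a constant fraction of $A$. Similarly, a row that rejects $g+\lambda t$ rejects a translate by $\lambda t$ of a constant fraction of $A$. This translation costs a factor of roughly $e^{-\lambda^2M}$ in Gaussian measure. If $\lambda^2$ is a small multiple of $L/M$, such a row would still reject many survivors, so it cannot exist.

It follows that the points $t+g/\lambda$ lie in the version space. For $M\ge L$, they form a set of measure $\delta^{O(M/L)}$. This set contains a sampled hyperplane unless

$$
\ln(1/\delta)\gtrsim L^2/M .
$$

Hence either we can name a solution, or only a fraction $e^{-\Omega(L^2/M)}$ of the sample is left for (Q2).

## IV. Searching a Gaussian sample: detailed proof

We first show that a row can be read without querying most of its entries. The argument is a version of disagreement-based active learning [18]. Constants in Lemmas 1–3 are absolute.

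**Lemma 1.** *W.h.p., all $K$ entries of any row can be determined deterministically with $\Lambda=O(d^{3/2}L^2)$ queries.*

*Proof.* Apply (G1), for every $n\le K$, to the sets on which two rows disagree and to the bands $\{p:|u\cdot p|\le\rho|p|\}$. Both classes have VC dimension $O(d)$.

Normalize the unknown row $a$ to unit length. Suppose its first $n$ entries are known, and let $u$ be any unit vector with the same entries. The set on which $u$ and $a$ disagree has measure $\angle(u,a)/\pi$ and contains none of the first $n$ points. Hence $|u-a|\le\rho$ for a known $\rho=O(dL/n)$.

Outside the band with these parameters, $u$ and $a$ agree. The band has measure $O(\rho\sqrt d)$, so it contains $O(d^{3/2}L)$ of the first $\min(2n,K)$ points. Querying those points doubles the known prefix. Starting from $n=1$, we need $O(L)$ rounds. ∎

Put $\bar d=\max(d,L)$. The algorithm has two parameters, set in one of two ways:

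$$
\begin{aligned}
\text{(I)}\quad&\epsilon=e^{-2d}/12,& s&=Ce^{5d}L^3;\\
\text{(II)}\quad&\epsilon=K^{-1/4},& s&=3K\exp\!\big(-L^2/(100\bar d)\big).
\end{aligned}
$$

Here $C$ is a large constant, and (II) is used only when $d\le L^2$. Let $r=\lceil L/\epsilon\rceil$.

Call $p$ *deep* for a finite set $S$ if every vector that rejects $p$ rejects at least $\epsilon|S|$ points of $S$. This is a form of halfspace depth, a familiar tool for random polytopes [19].

**Lemma 2.** *For either choice of parameters, the following holds w.h.p. If $A$ is an intersection of at most $r$ open halfspaces through the origin and $|P\cap A|>s$, then some point of $P$ is deep for $P\cap A$.*

*Proof.* We begin with two inequalities. For any measurable $G$ and vector $v$,

$$
\mu(G+v)\ge\mu(G)^2e^{-|v|^2}, \tag{1}
$$

$$
\mu\big((G+v)/2\big)\ge2^{-d}e^{-|v|^2/4}\mu(G). \tag{2}
$$

For (1), write $\mu(G+v)=\int_Ge^{-v\cdot z-|v|^2/2}\,d\mu(z)$ and apply Cauchy–Schwarz, using $\int e^{v\cdot z+|v|^2/2}\,d\mu(z)=e^{|v|^2}$. For (2), change variables and use $|z+v|^2/8\le|z|^2/2+|v|^2/4$.

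Let $\delta=\mu(A)$, let $g$ be the mean of $\mu$ conditioned on $A$, and put

$$
T=\{t\in A:|t|^2\le2d\}.
$$

Length and direction are independent under $\mu$, and $A$ is a cone. Therefore $\mu(T)\ge\delta/2$ and $|g|^2\le d$. Jensen's inequality gives

$$
e^{|g|^2}\le\mathbb E[e^{g\cdot z}\mid z\in A]\le e^{|g|^2/2}/\delta ,
$$

so also $|g|^2\le2\ln(1/\delta)$.

Suppose that $a$ rejects a positive multiple of $g+\lambda t$, where $t\in T$ and $\lambda>0$. By (G3), the set $G=\{z\in A:a\cdot z\le a\cdot g\}$ has measure at least $\delta/e$. Since $A$ is a convex cone, both $G+\lambda t$ and $(G+\lambda t)/2$ lie in

$$
A_a=\{z\in A:a\cdot z\le0\}.
$$

Now apply (G1) to intersections of at most $r+1$ affine halfspaces and at most one ball. The error is $\eta=O(rd\log(2r)L/K)$. Put $\sigma=\hat\mu(A)>s/K$. In both cases below $\eta\le\sigma/3$, and so $\delta\ge\sigma/3$.

*Choice (I).* Here $K\eta=O(e^{2d}d^2L^3)$, so $\eta\le e^{-2d}\sigma/6$ if $C$ is large. Take $\lambda=1$ and $D=(T+g)/2$. If $a$ rejects a point of $D$, then (2) gives

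$$
\mu(A_a)\ge2^{-d}e^{-d/2-1}\delta\ge e^{-2d}\delta .
$$

It also gives $\mu(D)\ge2^{-d-1}e^{-d/4}\delta\ge e^{-2d}\delta$. By (G1), both sets have empirical measure at least $e^{-2d}\delta/4\ge\epsilon\sigma$.

*Choice (II).* Here $\eta=O(K^{-3/4}L^5)$, and

$$
\delta\ge\exp\!\big(-L^2/(100\bar d)\big)\ge K^{-0.01}.
$$

Take $\lambda^2=L/(20\bar d)$ and $D=T+g/\lambda$. If $a$ rejects a point of $D$, then (1) gives

$$
\mu(A_a)\ge(\delta/e)^2e^{-2\lambda^2d}\ge e^{-2}K^{-0.12}.
$$

It also gives

$$
\mu(D)\ge\tfrac14\delta^2\delta^{2/\lambda^2}\ge\tfrac14K^{-0.42}.
$$

For large $K$, (G1) yields $\hat\mu(A_a)\ge K^{-1/4}\ge\epsilon\sigma$ and $\hat\mu(D)>0$.

In either case $D$ contains a point of $P$, and that point is deep. ∎

> **Algorithm 1.** Searching a Gaussian sample.
>
> 1. Set $S\leftarrow P$.
> 2. While $|S|>s$, search for a row that rejects at least $\epsilon|S|$ points of $S$. Test each row by running Lemma 1 reversibly.
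>    - If a row is found, remove from $S$ all points that it rejects.
>    - If none exists, return a point of $P$ that is deep for $S$.
> 3. Apply (Q2) to $S$.

**Lemma 3.** *W.h.p., for every $N$,*

$$
Q=O\big(e^{3d}L^4\sqrt N\big),\qquad Q=O\big(\sqrt{NK}\,e^{-L^2/(200\bar d)}\big). \tag{3}
$$

*Proof.* Each removal multiplies $|S|$ by at most $1-\epsilon$, so there are at most $r$ searches. Run each with error $1/(10r)$.

No solution is ever removed, and $S$ always has the form $P\cap A$ required by Lemma 2. If no row rejects $\epsilon|S|$ survivors, then no row rejects a deep point. Such a point exists and can be found without queries. The algorithm is therefore correct, and its cost is

$$
O\big(r\log(2r)\Lambda\sqrt N+\sqrt{Ns}\big).
$$

Choice (I) gives the first bound. With choice (II), the first term is $K^{1/4}L^{O(1)}\sqrt N$, while $s\ge K^{0.99}$. This gives the second bound when $d\le L^2$. For $d>L^2$, it follows directly from (Q2). ∎

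In fixed dimension, the first bound in (3) is already polylogarithmic in $K$. A more careful algorithm attains the exact order.

**Lemma 4.** *Let $M\ge2$ be fixed. W.h.p., for every $N$,*

$$
Q=O\big(L+\sqrt{NL/\log L}\big),\qquad R=O(L+NL/\log L).
$$

*Proof.* See Appendix A. ∎

## V. Optimality

To prove lower bounds, we look for a part of the sample whose members can be rejected one at a time.

**Lemma 5.** *Let $J\subseteq P$ have size $h\ge1$. Suppose that:*

1. *a vector $a^0$ and $n_0$ further vectors each accept all of $J$, and together reject all of $P\setminus J$;*
2. *for each $p\in J$, some vector $a^p$ rejects $p$ and accepts the rest of $J$.*

*If $n_0+h\le3N/4$, then $Q=\Omega(\sqrt{Nh})$. If, in addition, each $a^p$ agrees with $a^0$ on $P\setminus\{p\}$, then $R=\Omega(Nh)$.*

*Proof.* Fix $n_0$ rows to be the further vectors. Among the remaining rows, place each $a^p$ once and fill all other places with $a^0$. These inputs have no solution. Relate such an input to the $h$ inputs obtained by replacing one $a^p$ with $a^0$.

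Each of the latter has a solution and has $n=N-n_0-h+1\ge N/4$ neighbors. Distinct neighbors of an input differ from it in distinct rows. Thus (Q3) gives the quantum bound.

For the classical bound, fix $p$. Choose a uniformly random input with $a^p$ omitted. Obtain a second input by inserting $a^p$ into a random one of its $n$ free rows. The second input is uniform among the inputs without a solution, whatever $p$ is.

Run the algorithm on both with the same coins. Let $q$ count the free rows queried in column $p$ during the first run. The runs agree until the single changed entry is queried, and their outputs differ with probability at least $1/3$. Hence $\mathbb Eq\ge n/3$. The expected number of queries to column $p$ in the second run is at least

$$
\mathbb E\,\frac{1+\dots+q}{n}\ge\frac{(\mathbb Eq)^2}{2n}\ge\frac n{18}.
$$

Summing over $p\in J$ completes the proof. ∎

In high dimensions we use the near-orthogonality of Gaussian vectors. This is also the mechanism behind the convex position of exponentially many random points [20].

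**Lemma 6.** *Let $k\le K/3$ and $M\ge400\ln k$. With probability tending to one as $k\to\infty$, for every $N\ge2k$,*

$$
Q=\Omega\big(\sqrt{Nk}\,e^{-85\ln^2k/M}\big).
$$

*Proof.* Put $\ell=\ln k$, and write $p_j=(u_j,v_j,b_j)$ with $u_j\in\mathbb R^2$ and $v_j\in\mathbb R^{M-2}$. With probability tending to one, at least $k$ of the $u_j$ lie in the upper half-plane. Select the $k$ of these with the smallest polar angles. Two rows supported on the first two coordinates jointly accept exactly the selected points.

The coordinates $(v_j,b_j)$ of the selected points remain independent Gaussians. Gaussian and chi-squared tail bounds show that, with probability tending to one,

$$
b_j\le2\sqrt\ell,\qquad |v_j|^2\ge M/2,\qquad |v_j\cdot v_{j'}|\le3\sqrt\ell\,|v_j|
$$

for all distinct selected $j,j'$. Define

$$
a^{p_j}=\big(0,\,-3\sqrt\ell\,v_j/|v_j|^2,\,1\big),\qquad \tau=13\ell/\sqrt M .
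$$

Then $a^{p_j}\cdot p_j<0$, whereas $a^{p_j}\cdot p_{j'}\ge b_{j'}-\tau$.

Let $J$ consist of the selected points with $b_j>\tau$. Applying (1) to a half-line gives $\Pr[b_j>\tau]\ge e^{-\tau^2}/4$. Since $\tau^2\le\ell/2$, we have $|J|\ge ke^{-\tau^2}/8$ with probability tending to one.

Take $a^0=(0,0,1)$. As further vectors, take the two selecting rows and the $a^{p_j}$ for selected points outside $J$. Then $n_0+|J|=k+2$, and Lemma 5 applies. ∎

**Lemma 7.** *Let $M\ge2$. W.h.p., $Q=\Omega\big(L+\sqrt{NL/\log L}\big)$ for every $N\ge2$, and $R=\Omega(NL/\log L)$ for every $N\ge L$.*

*Proof.* See Appendix B. ∎

Together, these lemmas give our main result.

**Theorem 8.** *Let $P$ consist of $K$ Gaussian hyperplanes for data of dimension $M=M(K)$, and put $L=\ln K$. The following statements hold w.h.p., simultaneously for all $N$ in the indicated ranges.*

*(a) If $M\ge2$ is fixed, then $Q=\Theta\big(L+\sqrt{NL/\log L}\big)$ for $N\ge2$, and $R=\Theta(NL/\log L)$ for $N\ge L$.*

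*(b) If $\ln L\le M\le L$ and $N\ge K$, then $Q=\sqrt N\,e^{\Theta(M)}$.*

*(c) If $M\ge L$ and $N\ge K$, then, for absolute constants $c,C>0$,*

$$
c\sqrt{NK}\,e^{-200L^2/M}\le Q\le C\sqrt{NK}\,e^{-L^2/(400M)} .
$$

*In particular, for $N\ge K$, we have $Q=\Theta(\sqrt{NK})$ when $M=\Omega(\log^2K)$, and $Q=o(\sqrt{NK})$ when $M=o(\log^2K)$.*

*Proof.* Part (a) is Lemmas 4 and 7. All other upper bounds follow from (3).

For the lower bound in (b), take $k=\lfloor e^{M/400}\rfloor$ in Lemma 6. This gives $Q=\Omega(\sqrt N\,k^{1/4})$.

For (c), take $k=\lfloor K/3\rfloor$ if $M\ge400L$. Otherwise the claimed lower bound is at most $c\sqrt N$, and $k=\lfloor K^{1/400}\rfloor$ suffices. ∎

The lower bounds persist under the promise that a solution exists. A proposed solution can be checked with $O(\sqrt N)$ quantum or $N$ classical queries, which is of smaller order than the bounds in Lemmas 6 and 7.

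The lemmas also limit the quantum advantage when the sample is larger than the data set. Suppose that $N\to\infty$, $K\ge N$ and $M\ge\ln^2N$. Lemma 6 with $k=\lfloor N/3\rfloor$, together with Lemma 1, gives

$$
\Omega(N)\le Q\le R\le O(NM^{3/2}\log^2K).
$$

In this regime, the speedup is at most polynomial in $M$ and $\log K$.

## VI. Conclusion

For $N\ge K$, the $O(\sqrt{NK})$ algorithm of Liao, Sanders and Byrnes is optimal for Gaussian hyperplanes exactly when the dimension is at least of order $\log^2K$. In lower dimensions, convexity lets the algorithm either discard almost all of the sample or identify a solution directly. In fixed dimension and for large $N$, the quadratic quantum speedup survives, with $K$ replaced by $\log K/\log\log K$ in both the classical and the quantum complexity.

Our bounds count queries only, and we do not claim that the computation on the known sample is efficient. The lower bounds use data that depend on the sample, as the worst case of Problem 1 allows. We have not determined the complexity for data fixed before sampling, the constants in the exponents of Theorem 8, or the full dependence on $N<K$ in growing dimension.

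## Appendix A: Proof of Lemma 4

Constants in this appendix may depend on $M$. We first confine the version space to a region of volume $O(L/K)$. We then reduce the number of candidates there to $O(L/\log L)$.

### 1. Charts and cuts

Fix a coordinate and a sign. For each $p$ having that sign in that coordinate, divide by the absolute value of the coordinate and then delete it. This gives a point $z\in\mathbb R^M$, with density proportional to $(1+|z|^2)^{-d/2}$. Every sampled point falls in $U=[-1,1]^M$ in at least one of these $2d$ charts.

We treat the charts separately. Since proposed solutions can be checked, it suffices to succeed in each with probability $2/3$ and repeat a constant number of times.

Continue to write $P$ for the points in the chart. Row $i$ accepts an open affine halfspace $H_i$, possibly empty or all of $\mathbb R^M$. Put $V=U\cap\bigcap_iH_i$. We must find a solution or conclude that $P\cap V$ is empty.

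By (G1), w.h.p. every ellipsoid in $[-M-2,M+2]^M$ of volume at least $C_1L/K$ meets $P$. Set $v_0=C_2L/K$, with $C_2$ sufficiently large. The next step is a shallow cut [21] that uses only sampled points.

**Claim.** *There is a constant $c>0$ with the following property. Let $Z\subseteq U$ be compact and convex, with $\operatorname{vol}Z\ge v_0$. Without queries, we can choose a set $\Delta$ of $M+1$ points of $P\cap Z$ whose convex hull has volume at least $c\operatorname{vol}Z$. Given a row $i$ that rejects a point of $\Delta$, we can use $O(1)$ queries to obtain a compact convex $Z'$ with*

$$
Z\cap H_i\subseteq Z'\subseteq Z,\qquad \operatorname{vol}Z'\le(1-c)\operatorname{vol}Z .
$$

*Proof.* Write $B_\rho$ for the ball of radius $\rho$ about the origin. By John's theorem [21], we may choose affine coordinates with $B_1\subseteq Z\subseteq B_M$. In the original coordinates, $B_{M+2}$ lies in $[-M-2,M+2]^M$.

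Fix a small constant $\xi\le1/10$. The ellipsoid property gives a set $W\subseteq P$ of constant size that comes within $\xi$ of every point of $B_{M+1}$. Choose $\Delta\subseteq W$ within $\xi$ of the vertices of a regular simplex inscribed in $B_{1/8}$. For small $\xi$, it has the required volume.

Query row $i$ on $W$. Let $Z'$ be the closed convex hull of all sets $Z\cap H$, where $H$ ranges over the halfspaces consistent with the answers.

Since $H_i$ misses a point of $B_{1/4}$, it lies in $\{u\cdot z<1/4\}$ for some unit vector $u$. Suppose that a consistent $H$ contained a point $z\in Z$ with $u\cdot z\ge1/2$. Then $H$ would contain half of the ball of radius $1/4$ about $z$. That half-ball is disjoint from $H_i$ and contains a ball of radius $1/8$, hence a point of $W$. This contradicts consistency.

Thus $Z'$ misses the open ball of radius $1/4$ about $3u/4$. This ball occupies at least a fraction $(4M)^{-M}$ of $Z$. ∎

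Start with $Z=U$. While $\operatorname{vol}Z\ge v_0$, form $\Delta$ and let $X$ be the set of rows that reject one of its points. We call $X$ a *request*. If $X$ is empty, any point of $\Delta$ is a solution. Otherwise, find a member of $X$ and cut. There are $O(L)$ requests, and $V\subseteq Z$ throughout.

By (G4), some set $I$ of at most $2M$ rows satisfies

$$
\operatorname{vol}\Big(U\cap\bigcap_{i\in I}H_i\Big)\le\kappa_M\operatorname{vol}V .
$$

If a request is disjoint from $I$, then $\operatorname{conv}\Delta$ lies in this intersection, so $c\operatorname{vol}Z\le\kappa_M\operatorname{vol}V$. The volume of $Z$ decreases geometrically and never falls below that of $V$. Hence $I$ meets all but $O(1)$ requests.

### 2. Answering the requests

A separate search over all rows for each request would be too costly. We adapt Clarkson's reweighting method [22]; see Ref. [23] for its use in quantum linear programming.

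At the start, form a set $\Sigma$ by including each row independently with probability $L^{-3}$. There are at most $K^{M+1}$ possible requests. By Markov's inequality and a union bound, with probability at least $0.98$ we have $|\Sigma|\le100N/L^3$, and $\Sigma$ meets every possible request of size greater than $x=(M+2)L^4$. Fix such a $\Sigma$.

Maintain a cache of constantly many rows, initially empty. To answer a request, test the cache and then search $\Sigma$. If both fail, call the request a *miss*, search all rows, and rebuild the cache unless the request was empty.

To rebuild it after misses $X_1,\dots,X_t$, give row $i$ the weight

$$
\omega_t(i)=2^{|\{u\le t:\ i\in X_u\}|}-1,
$$

and let $\Phi_t$ be the total weight. Draw the cache independently from the distribution $\omega_t/\Phi_t$. To make one draw, generate independent unit exponential variables $E_i$ and minimize $E_i/\omega_t(i)$ by (Q1). Evaluating one weight takes $O(t)$ queries.

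For now, suppose that all searches succeed. Requests are unions of $M+1$ sets of the form $\{i:a_i\cdot p\le0\}$, so they have bounded VC dimension. Put $\beta=1/(16M)$. By (G2), with probability at least $1-\beta$ the cache meets every possible request of weight at least $\beta\Phi_t$.

A miss has size at most $x$, and

$$
\Phi_{t+1}=\Phi_t+\omega_t(X_{t+1})+|X_{t+1}| .
$$

Set $\Phi_t=0$ if there is no $t$-th miss. Then

$$
\mathbb E\Phi_{t+1}\le(1+2\beta)\,\mathbb E\Phi_t+x,
\qquad\text{so}\qquad
\mathbb E\Phi_t\le8Mx\,e^{t/(8M)} .
$$

If a $t$-th miss occurs, some row of $I$ has weight at least $2^{(t-O(1))/(2M)}-1$. Since $(\ln2)/2>1/8$, Markov's inequality shows that there are $O(\log L)$ misses with probability at least $0.99$. Abort if this bound is exceeded.

Run every search with error $L^{-2}$, so that their combined error is $o(1)$. The cuts and cache tests cost $O(L)$ queries. The searches in $\Sigma$ cost $O(L\sqrt{|\Sigma|}\log L)=O(\sqrt N)$. Each miss costs $O(\sqrt N\log^2L)$. The total is

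$$
O\big(L+\sqrt N\log^3L\big). \tag{4}
$$

### 3. The remaining candidates

Suppose that no solution has been found, so that $V\subseteq Z$ with $\operatorname{vol}Z<v_0$. We may assume that $Z$ is nonempty. As in Ref. [9], we round to a family of regions of polynomial size.

Enlarge $Z$ to a convex subset of $U$ of volume $v_0$. By John's theorem, it lies in a parallelepiped $z_0+F[-1,1]^M$ with $z_0\in U$, $\|F\|=O(1)$ and $|\det F|=\Theta(v_0)$. In particular, $\|F^{-1}\|=O(K)$. Round the entries of $z_0$ and $2F$ to multiples of $K^{-2}$. The resulting parallelepiped $\Pi$ contains $Z$, has volume $O(L/K)$, and belongs to a fixed family of $K^{O(1)}$ such parallelepipeds.

Put $m=\lfloor L^{1/(10M)}\rfloor$. Divide $\Pi$ into a grid of $m^M$ *coarse* cells, and divide each of these into $m^M$ *fine* cells.

For any fixed $C_3$, w.h.p. every union of at most $C_3m^{2M-1}$ fine cells, in any member of the family, contains $O(L/\log L)$ sampled points. To see this, note that each union has expected count $O(L/m)$. For $t=\lceil C_4L/\ln L\rceil$, the probability of at least $t$ points is at most

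$$
\big(O(L/m)/t\big)^t\le K^{-C_4/(30M)} .
$$

There are $K^{O(1)}2^{m^{2M}}=K^{O(1)}$ unions, so a large $C_4$ suffices.

We also need a fact about grids. *Given a family of convex sets, only $O(m^{M-1})$ cells of an $m\times\dots\times m$ grid meet every member without being contained in every member.*

To prove it, scale the cells to unit cubes. A counted cell contains a point $q$ outside some member. Choose $u\ne0$ with $u\cdot z\le u\cdot q$ on that member. Give the cell a type $\chi\in\{\pm1\}^M$ with $u\cdot\chi=\|u\|_1$. Its translates by $2\chi,3\chi,\dots$ miss that member and are not counted. Thus each line of cells in direction $\chi$ contains at most two counted cells of type $\chi$. There are at most $Mm^{M-1}$ such lines for each type, which proves the fact.

Now choose one representative from $P$ in every fine cell that meets $P$. Test each representative against all rows, and stop if one is a solution.

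Otherwise, consider each coarse cell $\Gamma$ with a nonempty set $W_\Gamma$ of representatives. Search for a single row that rejects all of $W_\Gamma$. If one exists, it rejects all of $\operatorname{conv}W_\Gamma$, and we discard the sampled points there. With error $L^{-2}$ per search, these steps cost

$$
O\big(m^{2M}\sqrt N\log L\big)=O\big(L^{1/5}\sqrt N\log L\big). \tag{5}
$$

Each remaining point of $P\cap\Pi$ is of one of two kinds.

1. Its coarse cell has no such row. That cell meets every $H_i$. It is not contained in all of them, because its representatives are not solutions. There are $O(m^{M-1})$ such coarse cells.
2. It lies outside $\operatorname{conv}W_\Gamma$ for its coarse cell $\Gamma$. Its fine cell then meets this convex set without being contained in it. There are $O(m^{M-1})$ such fine cells in each coarse cell.

The remaining points therefore occupy $O(m^{2M-1})$ fine cells, so there are $O(L/\log L)$ of them. Applying (Q2), and adding (4) and (5), gives the quantum bound. Replacing every quantum search by exhaustive search gives the classical bound. ∎

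## Appendix B: Proof of Lemma 7

### 1. The logarithmic term

Hyperplane $p_j$ crosses the first coordinate axis at $\tau_j=-b_j/w_{j1}$. These numbers are almost surely distinct. W.h.p., at least $K/3$ hyperplanes have $w_{j1}>0$.

For any such $j$, put a negative example on the axis just before $\tau_j$ and a positive example just after it, with no other crossing between them. Repeat these examples to fill the $N$ rows. The only solution is $p_j$, and each entry of $f$ is determined by one comparison of $\tau_j$ with a known number. Hence (Q4) gives $Q=\Omega(L)$.

### 2. A hard configuration

Put $h=\lfloor L/(20\ln L)\rfloor$ and $\theta=1/K$. We use rows supported on three coordinates, so we may regard the sample as Gaussian points $q\in\mathbb R^3$.

The band $|q_3|\le3\theta|q|$ has measure $3\theta$. For $t=1,\dots,h$, let $\Gamma_t$ consist of the positive multiples of

$$
\big(1,\ \xi,\ \theta(1+\xi^2+\zeta)\big),\qquad
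\Big|\xi-\frac{t-1/2}{h}\Big|\le\frac1{4h},\quad |\zeta|\le\frac1{16h^2}.
$$

These disjoint regions lie in the band, and each has measure $\Theta(\theta/h^3)$.

Suppose that the band contains exactly $h$ sampled points, one in each region. Call this set $J$. The vectors $a^0=(0,0,1)$ and $(3\theta,0,-1)$ accept all of $J$, and jointly accept nothing outside the band.

For $p\in J$ with parameter $\xi$, define

$$
a^p=\Big(-\theta\Big(1-\xi^2+\frac1{8h^2}\Big),\ -2\theta\xi,\ 1\Big).
$$

Its inner product with a point having parameters $\xi',\zeta'$ has the sign of

$$
(\xi-\xi')^2+\zeta'-\frac1{8h^2}.
$$

This is negative at $p$. It is positive at the other points of $J$, where $|\xi-\xi'|\ge1/(2h)$. Moreover, $|a^p-a^0|<3\theta$, so $a^p$ and $a^0$ agree outside the band.

Both parts of Lemma 5 now apply with $n_0=1$. For $N\ge2h$, they give $Q=\Omega(\sqrt{Nh})$ and $R=\Omega(Nh)$. For $N<2h$, the bound $Q=\Omega(L)$ already suffices.

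### 3. The configuration occurs

Rotate the band and its regions about the $q_2$-axis through the angles $\pi i/n$, where $0\le i<n=\lfloor K^{1/4}\rfloor$. On the unit sphere, two rotated bands overlap only within distance $O(n\theta)$ of the two poles of that axis.

The corresponding caps have measure $O(K^{-3/2})$, so w.h.p. they contain no sampled point. They are also disjoint from all the rotated regions. Removing them leaves $n$ disjoint bands of equal measure $\beta\le3/K$.

Write $(K)_h=K(K-1)\cdots(K-h+1)$ and $\Psi=\prod_t\mu(\Gamma_t)$. For large $K$, a given trimmed band has the required configuration with probability

$$
\pi_1=(K)_h\,\Psi\,(1-\beta)^{K-h}\ge h^{-4h}\ge K^{-1/5}.
$$

Two given trimmed bands both have it with probability

$$
(K)_{2h}\,\Psi^2(1-2\beta)^{K-2h}\le\pi_1^2(1-\beta)^{-2h}=(1+o(1))\pi_1^2 .
$$

Since $n\pi_1\to\infty$, Chebyshev's inequality shows that w.h.p. at least one band has the configuration. ∎
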